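# A short proof by averaging of the Iusem–Kassay–Sosa existence theorem for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider an equilibrium problem on a nonempty closed convex subset of a reflexive Banach space, whose bifunction vanishes on the diagonal, is upper hemicontinuous in the first argument, and is pseudoconvex and lower semicontinuous in the second. Iusem, Kassay and Sosa proved that a certain coercivity condition is sufficient for solvability if the bifunction is properly quasimonotone, and is also necessary under any of three stronger monotonicity assumptions. We give a short proof of this theorem under the same hypotheses. The Knaster–Kuratowski–Mazurkiewicz lemma, on which the original proof rests, is replaced by a running average. The only result quoted in the proof is the weak compactness of bounded closed convex sets.

**Keywords** Equilibrium problems · Convex feasibility problems · Proper quasimonotonicity

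**Mathematics Subject Classification** 90C47 · 49J35 · 52A35

## 1 Introduction

The data of the *equilibrium problem* (EP) studied in this note are

- a real reflexive Banach space $X$,
- a nonempty closed convex set $K\subset X$, and
- a bifunction $f:K\times K\to\mathbb R$.

A solution of EP is a point $x\in K$ with $f(x,y)\ge 0$ for every $y\in K$.

This format covers optimization problems, variational inequalities and Nash equilibria (see [5]). Its existence theory goes back to Fan [9] for compact $K$, and to Brezis, Nirenberg and Stampacchia [7] for coercive $f$. Iusem, Kassay and Sosa [12] proved that, under assumptions P1–P4 of Sect. 2, EP is solvable whenever the coercivity condition P5 holds. If P4 is strengthened to any of P4\*, P4′ and P4″, then P5 is also necessary. These two statements, Theorems 4.2 and 4.3 of [12], form the main result of that paper, and our purpose is to simplify their proof.

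The difficulty lies in showing that any finitely many of the closed convex sets
$$L(y)=\{x\in K: f(y,x)\le 0\},\qquad y\in K,$$
have a common point. We know of three earlier ways to do this.

(i) The proof in [12] quotes Fan's version [8] of the Knaster–Kuratowski–Mazurkiewicz lemma, which is equivalent to Brouwer's fixed point theorem.

(ii) Since the sets are convex, one can use the intersection theorem of Klee [14] and Berge [2]. That theorem is obtained by an induction with separating hyperplanes, and a second induction gives the required statement (see [1], and [16] for other proofs of Klee's theorem).

(iii) Granas and Lassonde [10,11] need only one induction; their argument is reproduced in [15, Theorem 1]. They introduce the maximum of the distances to the sets and minimize it over an auxiliary polytope. They then perturb the minimizer, using the continuity of one distance and the convexity of the others, to rule out a positive minimum.

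Inserting (iii) into [12] gives the simplest earlier proof known to us. We show that its variational part can be dropped. One keeps a running average of points, and whenever the average lies in the $j$-th set, one appends a point that lies in all the other sets. The whole analysis is the inclusion (4) below, which follows from the identity $(k-1)C+C=kC$ for a convex set $C$. This step involves no fixed point theorem, separating hyperplane, distance function, minimization or perturbation.

Several ingredients are borrowed. Points lying in all the sets but one appear already in [14]. The induction that we use, and the idea of moving towards such a point, are those of Granas and Lassonde. Running averages are familiar in game theory from fictitious play [18] and approachability [4]. What we have not found in earlier work is the averaging rule for this intersection problem, together with (4). Our passage from the sets $L(y)$ to a solution of EP follows the truncation scheme of [12]. Its two auxiliary lemmas, one of them a form of Minty's argument [17], are merged here into one short proof.

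Section 2 lists the assumptions. Section 3 contains the averaging argument, and Sect. 4 the existence results. The complete proof of sufficiency under P1–P4 consists of observations (A) and (B), Lemma 3.1, Lemma 4.1 and Theorem 4.2. We end with the companion result of [12] on the older condition P5\*, whose printed wording needs a small correction.

## 2 The assumptions and their immediate consequences

For $a,b\in X$ we write $(a,b)=\{(1-t)a+tb:0<t<1\}$. Topological terms refer to the norm unless the weak topology is named. The definitions and assumptions are those of [12].

**Definition 1** A function $h:K\to\mathbb R$ is *pseudoconvex* if, whenever $a,b\in K$ and $z\in(a,b)$,
$$h(z)\ge h(a)\ \Longrightarrow\ h(b)\ge h(z). \tag{1}$$

**Definition 2** A function $h:K\to\mathbb R$ is *upper hemicontinuous* if its restriction to each segment in $K$ is upper semicontinuous.

The assumptions of the existence theorem are the following.

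**P1** $f(x,x)=0$ for all $x\in K$.

**P2** Each function $f(x,\cdot)$ is pseudoconvex and lower semicontinuous.

**P3** Each function $f(\cdot,y)$ is upper hemicontinuous.

**P4** $f$ is *properly quasimonotone*: every convex combination $x=\sum_{i=1}^m\lambda_iy_i$ of points of $K$ satisfies
$$\min_{1\le i\le m} f(y_i,x)\le 0. \tag{2}$$

**P5** If $\{x^n\}\subset K$ and $\|x^n\|\to\infty$, then some $u\in K$ satisfies $f(x^n,u)\le0$ for all large $n$.

The converse involves three variants of P4.

**P4\*** $f$ is *pseudomonotone*: $f(x,y)\ge0$ implies $f(y,x)\le0$.

**P4′** P4 holds, and (2) is strict when $m\ge2$, the $y_i$ are distinct and all the $\lambda_i$ are positive.

**P4″** Every convex combination $x=\sum_{i=1}^m\lambda_iy_i$ of points of $K$ satisfies $\sum_{i=1}^m\lambda_if(y_i,x)\le0$.

The restriction $m\ge2$ in P4′ is implicit in [12], since strictness for $m=1$ would contradict P1.

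We use P2 only through two observations.

**(A)** *The sublevel sets of $f(x,\cdot)$ are closed and convex. In particular, so is every $L(y)$.* They are closed by lower semicontinuity, and convex because (1) gives $h(z)\le\max\{h(a),h(b)\}$.

**(B)** *If $f(x,a)\le0$ and $f(x,b)<0$, then $f(x,z)<0$ for all $z\in(a,b)$.* Otherwise $f(x,z)\ge0\ge f(x,a)$, and (1) gives $f(x,b)\ge0$.

The next fact is Proposition 2.1 of [12], and its case P4\* comes from [3]. It is not needed for Theorem 4.2.

**Proposition 2.1** *If P1 and P2 hold, then each of P4\*, P4′ and P4″ implies P4.*

*Proof* P4′ contains P4, and P4″ implies P4 because a minimum does not exceed a weighted mean. Assume P4\*, and suppose that (2) fails. Then $f(x,y_i)<0$ for every $i$. By (A), $f(x,x)\le\max_i f(x,y_i)<0$, contradicting P1. ∎

## 3 The convex feasibility problem

The *convex feasibility problem* (CFP) attached to EP asks for a point that belongs to $L(y)$ for all $y\in K$. We first solve its finite subsystems. The statement is the convex case of the Knaster–Kuratowski–Mazurkiewicz lemma; our contribution is the proof. We write $tC=\{tc:c\in C\}$, and sums of sets are taken elementwise.

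**Lemma 3.1** *Assume P2 and P4. For any $y_1,\dots,y_m\in K$, the convex hull $Q$ of these points meets $L(y_1)\cap\dots\cap L(y_m)$.*

*Proof* The sets $C_i=L(y_i)$ are closed and convex by (A). By P4, they are nonempty and cover $Q$. This settles the case $m=1$. For $m>1$, induction on $m$ gives, for each $j$, a point $p_j\in Q$ that lies in every $C_i$ with $i\ne j$.

Put $s_1=p_1$. Given $s_k$ with $s_k/k\in Q$,
$$\text{choose } j \text{ with } s_k/k\in C_j,\quad\text{and put}\quad s_{k+1}=s_k+p_j. \tag{3}$$
The new average $s_{k+1}/(k+1)$ is again in $Q$. We claim that
$$s_k\in(k-1)C_i+Q\qquad\text{for all } i \text{ and all } k\ge1. \tag{4}$$
For $k=1$ this says that $p_1\in Q$. To pass from $k$ to $k+1$, let $j$ be the index chosen in (3).

- If $i=j$, then $s_k\in kC_i$ and $p_j\in Q$, so $s_{k+1}\in kC_i+Q$.
- If $i\ne j$, then $p_j\in C_i$, so $s_{k+1}\in(k-1)C_i+C_i+Q=kC_i+Q$.

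Since $Q$ is compact, a subsequence of $\{s_k/k\}$ converges to some $x\in Q$. Fix $i$. By (4), for $k\ge2$ there is $q_k\in Q$ with $(s_k-q_k)/(k-1)\in C_i$. As $Q$ is bounded, these points tend to $x$ along the same subsequence. Hence $x\in C_i$. ∎

The meaning of (4) is that, for each $i$, at most one term of the sum $s_k$ keeps the average out of $C_i$, namely the last $p_i$ added. The terms before it have their average in $C_i$, which is why it was chosen, and the terms after it all lie in $C_i$.

The necessity of P5 rests on the following part of [12, Proposition 3.3], whose argument we include for completeness.

**Proposition 3.2** *Assume P1, P2 and one of P4\*, P4′ and P4″. Then every solution of EP solves CFP.*

*Proof* Let $x$ solve EP and let $y\in K$. If $y=x$, or if P4\* holds, then $x\in L(y)$ at once. Otherwise take any $w\in(x,y)$. Since $f(x,w)\ge0$, either of P4′ and P4″, applied to the two points $x$ and $y$, forces $f(y,w)\le0$. Thus the closed set $L(y)$ contains $(x,y)$, and so it contains $x$. ∎

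## 4 Existence results

Let $K_n=\{x\in K:\|x\|\le n\}$, where $n$ ranges over the positive integers large enough for this set to be nonempty. The following criterion is Lemma 4.1 of [12]. We prove it directly, without first solving EP on $K_n$.

**Lemma 4.1** *Assume P1–P3. Let $x\in K_n$ satisfy $f(w,x)\le0$ for all $w\in K_n$. If $f(x,u)\le0$ for some $u\in K$ with $\|u\|<n$, then $x$ solves EP.*

*Proof* Suppose that $f(x,y)<0$ for some $y\in K$. Take $z\in(u,y)$ so close to $u$ that $z\in K_n$. By (B), $f(x,z)<0$. By P3, $f(w,z)<0$ for some $w\in(x,z)$. Since $w\in K_n$, we also have $f(w,x)\le0$. Now (B) gives $f(w,w)<0$, contradicting P1. ∎

**Theorem 4.2** *Under P1–P5, EP has a solution.*

*Proof* For each $n$, the sets $K_n\cap L(y)$, $y\in K_n$, are bounded, closed and convex. Such sets are weakly compact in a reflexive Banach space [6, Corollary 3.22]. By Lemma 3.1 and the convexity of $K_n$, any finitely many of them meet. Hence there is $x^n\in K_n$ with
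$$f(y,x^n)\le0\qquad\text{for all } y\in K_n. \tag{5}$$

If $\|x^n\|<n$ for some $n$, then Lemma 4.1 applies with $x=u=x^n$, by P1. Otherwise $\|x^n\|=n\to\infty$, and P5 gives $u\in K$ with $f(x^n,u)\le0$ for all large $n$. Lemma 4.1 then applies to $x^n$ for any such $n>\|u\|$. ∎

**Theorem 4.3** *Assume P1–P3 and one of P4\*, P4′ and P4″. Then P5 is necessary and sufficient for EP to have a solution.*

*Proof* Sufficiency follows from Proposition 2.1 and Theorem 4.2. Conversely, if $u$ solves EP, then $f(y,u)\le0$ for all $y\in K$ by Proposition 3.2. This $u$ serves in P5 for every sequence. ∎

This completes the proof of the main result of [12]. That paper also treats, in its Theorem 4.4, a condition that originates in [13]. We state the condition as follows.

**P5\*** Suppose that $\{x^n\}\subset K\setminus\{0\}$, that $\|x^n\|\to\infty$, and that $x^n/\|x^n\|$ converges weakly to a point $d\in X$ with $y+d\in L(y)$ for all $y\in K$. Then for all large $n$ there is $u^n\in K$ with $\|u^n\|<\|x^n\|$ and $f(x^n,u^n)\le0$.

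The wording in [12] has $d\in K$ where we have $d\in X$. The two versions agree when $0\in K$, because $K$ is convex and weakly closed. In general the change is needed.

*Example 1* Let $X=\mathbb R$, $K=[2,\infty)$ and $f(x,y)=x-y$. Then P1–P4 and the three variants of P4 hold, and EP has no solution. The only possible limit $d$ is $1\notin K$, so the version with $d\in K$ holds vacuously.

**Theorem 4.4** *Let P5\* be read as above, with $d\in X$. Under P1–P4, it implies that EP has a solution. Under P1–P3 and one of P4\*, P4′ and P4″, it is equivalent to the solvability of EP.*

*Proof* Assume P1–P4 and P5\*, and take $x^n$ as in (5); their construction did not use P5. As before, we may assume that $\|x^n\|=n$ for all $n$. Bounded sequences in $X$ have weakly convergent subsequences [6, Theorem 3.18], so a subsequence of $\{x^n/n\}$ converges weakly to some $d$.

Let $y\in K$. For $n\ge\|y\|$, the convex set $L(y)$ contains $y$ and $x^n$, and hence $(1-1/n)y+x^n/n$. Closed convex sets are weakly closed [6, Theorem 3.7], so $y+d\in L(y)$. Applied to the subsequence, P5\* yields an index $n$ and a point $u\in K$ with $\|u\|<n$ and $f(x^n,u)\le0$. By Lemma 4.1, $x^n$ solves EP.

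In the second statement, sufficiency now follows from Proposition 2.1. Necessity follows from Theorem 4.3, since P5 implies P5\* on taking $u^n=u$. ∎
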